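# An Erlang-B Limit on Age of Information in Computation–Transmission Tandems with Parallel Computation Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge device can shorten the transmission of a status update by preprocessing it. Zou, Ozel and Subramaniam modeled this by a tandem queue with one computation server, and found numerically that less variable computation gives a smaller age of information (AoI). We ask how far AoI can be lowered when blocked jobs are routed to further servers. Jobs arrive as a Poisson process of rate $\lambda$ at $c\ge2$ bufferless non-preemptive servers and are admitted whenever a server is idle. We give a closed form lower bound on the average AoI after computation, valid for i.i.d. computation times of any distribution with mean $m$. A two-point distribution is always within a factor $3/2$ of it. For large $c$ and fixed load $\rho=\lambda m/c\le1$, the least relative excess over $1/\lambda$ is asymptotic to $2\sqrt{\rho B}$, where $B$ is the Erlang blocking probability. As $\lambda\to\infty$, the least AoI after computation is $4m/(c+1)$ up to a factor $1+O(c^{-2})$. Finally, suppose that transmission times are exponential, with a mean that decays exponentially in $m$. We determine exactly the pairs of positive exponential rates in $c$ at which average AoI and average peak AoI can approach $1/\lambda$. Gamma distributions attain all of them, and exponentially large variance is necessary.

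## I. Introduction

Age of information measures the freshness of the data held by a remote monitor. Following the queueing analysis in [3], packet management was studied in [4] and general single server formulas were given in [5]. References [6], [7] optimize the service time distribution at a fixed mean. They show that heavy tails drive the average AoI to its floor, which is $1/\lambda$ for Poisson updates, if the server is preemptive or there are infinitely many servers. Parallel exponential servers are treated in [8], [9] and infinite server queues in [10]. Recently, [11] obtained the AoI distribution of the Erlang loss system with exponential service.

Zou, Ozel and Subramaniam [1], [2] consider an M/GI/1/1 computation queue followed by a transmission queue with one replaceable buffer slot. The mean transmission time is a decreasing function of the *mean* computation time, so the shape of the computation time distribution is a separate parameter. Using Gamma distributions, [1] observes that lower variance improves both average AoI and average peak AoI. It also observes a tradeoff between the two metrics, which is most visible at low variance. The authors remark that a job finding the computation server busy might be routed elsewhere, but they do not analyze this.

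In this paper, we route such jobs to other servers and optimize over all computation time distributions. The idea that rare long jobs can lower AoI comes from [6], [7]. With finitely many non-preemptive servers, however, such jobs occasionally occupy every server for a long time. We quantify the resulting limit in two ways.

- Theorem 1 gives the least average AoI after computation within a factor $3/2$, for all $c\ge2$ and all loads. Corollary 1 gives the leading constants for large $c$, both at loads up to capacity and in saturation.
- Theorem 2 gives the exact tradeoff between the exponents of the two end-to-end metrics as $c$ grows, for the exponential dependence used in [1]. Both numerical trends above are reversed at this scale: low variance designs stay bounded away from $1/\lambda$, and the optimal tradeoff lies at exponentially large variance.

To our knowledge, neither result was previously known. The optimizations in [6], [7] do not cover this loss system, and [8], [9], [11] fix the service distribution.

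## II. The Tandem Queue Model

Jobs arrive according to a Poisson process of rate $\lambda$ and are time stamped on arrival. There are $c\ge2$ computation servers. A job enters an idle server if there is one and is discarded otherwise. Service is never interrupted.

Every arrival carries an independent computation time $P$ with distribution function $F$ and mean $m\in(0,\infty)$. We write $\bar F=1-F$, so that $\bar F=1$ on the negative axis. Atoms are allowed, and a job of length zero still needs an idle server.

A finished job is dropped if a job with a later time stamp has already finished. Otherwise it joins the transmission queue. This queue has one non-preemptive server and one buffer slot, in which a new packet replaces the waiting one. Transmission times are exponential with rate $\mu$ and independent of everything else. For $c=1$, this is the system of [1].

We work in steady state. Let $\Delta$ be the AoI at the receiver and $\Delta_1$ the AoI at the output of the computation stage. Let $\mathbb E[PAoI]$ be the average, over deliveries, of $\Delta$ just before a delivery.

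We use Erlang's theorem for general service times [12]. The number of busy servers equals $n\le c$ with probability $(\lambda m)^n/(n!Z)$, where $Z=\sum_{n\le c}(\lambda m)^n/n!$. Given this number, the residual computation times are i.i.d. with density $\bar F/m$. Define

$$B=\frac{(\lambda m)^c}{c!\,Z},\qquad b=\frac{Bm}{c+1},\qquad \ell=\lambda m(1-B).$$

Here $B$ is the blocking probability and $\ell$ is the mean number of busy servers. In particular, $cB\le\ell\le c$.

### A. Dependence of Mean Service Times

As in [1], we set $1/\mu=g(m)$ for a positive decreasing function $g$. A design is a choice of $F$, including its mean. Theorem 1 allows any $g$. Theorem 2 uses the choice $g(m)=g_0e^{-\alpha m}$ of [1].

### B. Separating the Two Queues

Let $\tau$ be the first time at which a job that arrived after time $0$ finishes computation. We have $\Delta_1(x)>x$ exactly when no job both arrives and finishes in $[0,x]$. By stationarity,

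$$\mathbb E[\Delta_1]=\mathbb E[\tau].\tag{1}$$

We use the standard device of generating transmission completions by an independent Poisson clock of rate $\mu$. Let $t''<t'$ be its last two ticks before $t$. Nothing computed after $t'$ is delivered by $t$. The freshest packet computed by $t''$ is either delivered or in service just after $t''$, so it is delivered by $t'$. Thus

$$\Delta_1(t')+t-t'\le\Delta(t)\le\Delta_1(t'')+t-t''.$$

Since the clock is independent of $\Delta_1$,

$$\mathbb E[\Delta_1]+g(m)\le\mathbb E[\Delta]\le\mathbb E[\Delta_1]+2g(m).\tag{2}$$

## III. Bounding Average AoI and Average Peak AoI

We begin with an inequality that isolates the cost of blocking. Define

$$H(x)=\int_0^xF(v)\,dv,\qquad D_\sigma(y)=\int_0^yF(\sigma+v)\bar F(y-v)\,dv.$$

Note that $0\le D_\sigma(y)\le\mathbb E[\min(P,y)]\le m$. Let $\Theta$ satisfy $\Pr[\Theta>x]=e^{-\lambda H(x)}$. This is the law of the AoI with infinitely many servers (cf. [10]).

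**Lemma 1.** *For every $F$,*

$$\mathbb E[\Delta_1]\ge\mathbb E[\Theta]+B\,\mathbb E\int_0^\infty\Big(1-\frac{D_\Theta(y)}m\Big)^cdy.\tag{3}$$

*Proof.* Fix $x>0$. Call a job *old* if it is in service at time $0$, and *new* if it is admitted later. A new job is *timely* if it finishes by $x$. For $u\le x$, let $p_{ij}(u)$ be the probability that no timely job has been admitted by $u$, and that $i$ old and $j$ new jobs are in service at $u$. Put

$$A(u)=\lambda\int_u^\infty\bar F(v)\,dv,\qquad C(u)=\lambda\int_0^u\bar F(x-v)\,dv.$$

Each old job leaves with hazard rate $h=\lambda\bar F/A=-A'/A$. New jobs that are not timely stay beyond $x$. Hence, for $i+j\le c$ and almost every $u$,

$$p_{ij}'=(i+1)h\,p_{i+1,j}-ih\,p_{ij}+C'p_{i,j-1}-\lambda\mathbf 1_{i+j<c}\,p_{ij},\tag{4}$$

where terms outside the state space vanish. If $A$ reaches zero, only the states with $i=0$ remain from then on, and the terms containing $h$ are omitted.

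Compare $p$ with

$$w_{ij}(u)=\frac{e^{-\lambda H(u)}}{Z}\,\frac{A(u)^i}{i!}\,\frac{C(u)^j}{j!},\qquad i+j\le c.$$

Erlang's theorem gives $w(0)=p(0)$, and differentiation gives

$$w_{ij}'=-\lambda Fw_{ij}-ih\,w_{ij}+C'w_{i,j-1}.$$

If $i+j<c$, then $(i+1)h\,w_{i+1,j}=\lambda\bar Fw_{ij}$, so $w_{ij}$ satisfies (4). It follows that $p-w$ satisfies (4) with the added source term $\lambda Fw_{ij}\mathbf 1_{i+j=c}$.

Since $A(x)+C(x)=\lambda m$, we have $\sum w_{ij}(x)=e^{-\lambda H(x)}$. Variation of constants now gives

$$\Pr[\tau>x]=e^{-\lambda H(x)}+\int_0^x\lambda F(\sigma)\sum_{i+j=c}w_{ij}(\sigma)f_{ij}(\sigma)\,d\sigma.\tag{5}$$

Here $f_{ij}(\sigma)$ is the probability of admitting no timely job, starting from state $(i,j)$ at time $\sigma$.

In a full state, only the $i$ servers with old jobs can admit another job by $x$. Their release times $V$ are i.i.d. with density $\lambda\bar F(v)/A(\sigma)$ on $(\sigma,\infty)$. Let $P'$ be the length of the next job on such a server. If $V+P'>x$, that server admits no timely job. The pairs $(V,P')$ are independent across servers, so

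$$f_{ij}(\sigma)\ge\Big(\frac{R}{A(\sigma)}\Big)^i,\qquad R=\lambda\int_\sigma^\infty\bar F(v)\bar F(x-v)\,dv.$$

Moreover,

$$\lambda m-R-C(\sigma)=\lambda\int_\sigma^xF(v)\bar F(x-v)\,dv=\lambda D_\sigma(x-\sigma).$$

By the binomial theorem, the sum in (5) is at least $Be^{-\lambda H(\sigma)}(1-D_\sigma(x-\sigma)/m)^c$. The density of $\Theta$ is $\lambda Fe^{-\lambda H}$, so integrating (5) over $x$ proves (3). ∎

### A. Average AoI

In this subsection, we bound (3) uniformly over $F$ and construct a distribution that comes close to the bound. For $a,v>0$, let

$$\Psi(a,v)=\big(\sqrt a+\sqrt{a+v}\big)^2=\min_{0<r<1}\Big\{\frac v{1-r}+\frac a{r(1-r)}\Big\}.\tag{6}$$

We also use the constants

$$e_c=\Big(\frac c{c-1}\Big)^{c-1},\qquad\gamma_c=e_c\Big(\frac c{c+1}\Big)^c,\qquad\delta_c=\frac{2^{2-c}}{27}.$$

Bernoulli's inequality, applied to $(1+\frac1{c^2-1})^{c-1}$ and to its reciprocal $(1-\frac1{c^2})^{c-1}$, gives

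$$1-(c+1)^{-2}\le\gamma_c\le1.$$

#### 1) Reduction to one value of the Laplace transform

Fix $s>0$ and let $Y$ be exponential with rate $s$. Define

$$q=\mathbb E[e^{-sP}]=\mathbb E[F(Y)],\qquad r=1-q,\qquad z=\frac s{\lambda q},\qquad\beta=\frac{qr}{sm}.$$

Let $U(t)=\mathbb E[F(t+Y)]/q$. Then $U(0)=1$, $U\ge1$, and $U'=s(U-F/q)$ almost everywhere. The last identity can be written as $s=U'/U+z\lambda F/U$. We integrate it over $[0,\Theta]$ and take expectations. Since $\Theta$ has hazard rate $\lambda F$,

$$s\,\mathbb E[\Theta]=\mathbb E\Big[\ln U(\Theta)+\frac z{U(\Theta)}\Big].\tag{7}$$

The function $D_\sigma$ is a convolution, so $\mathbb E[D_\sigma(Y)]/m=\beta U(\sigma)$. In particular, $\beta U\le1$. By Hölder's inequality,

$$\frac{1-\beta U(\sigma)}s=\int_0^\infty e^{-sy}\Big(1-\frac{D_\sigma(y)}m\Big)dy\le\Big(\frac{c-1}{cs}\Big)^{\frac{c-1}c}\Big[\int_0^\infty\Big(1-\frac{D_\sigma(y)}m\Big)^cdy\Big]^{\frac1c}.$$

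Together with (3) and (7), this yields

$$s\,\mathbb E[\Delta_1]\ge\mathbb E[\phi(U(\Theta))],\qquad\phi(u)=\ln u+\frac zu+Be_c(1-\beta u)^c.$$

The maximum of $ct(1-t)^{c-1}$ on $[0,1]$ is $1/e_c$. Hence $u\phi'(u)\ge1-z-B$ on $[1,1/\beta]$. If $z\le1-B$, then $\phi$ is smallest at $u=1$, and therefore

$$\mathbb E[\Delta_1]\ge\frac1{\lambda q}+\frac{Be_c(1-\beta)^c}s\qquad\text{whenever }z\le1-B.\tag{8}$$

#### 2) Choice of the transform variable

Both $z$ and $\beta$ are continuous in $s$. The function $z$ increases from $0$ to $\infty$, and $\beta\to1$ as $s\to0$. Let $s_0$ solve $z=1-B$, and put $\beta_0=\beta(s_0)$. We treat two cases.

*Case $\beta_0\le1/(c+1)$.* Some $s\le s_0$ has $\beta=1/(c+1)$. For this $s$, (8) and (6) give

$$\mathbb E[\Delta_1]\ge\frac1{\lambda(1-r)}+\frac{\gamma_cb}{r(1-r)}\ge\Psi(\gamma_cb,1/\lambda).\tag{9}$$

*Case $\beta_0>1/(c+1)$.* At $s_0$ we have $r=\ell\beta_0<1$. So (8) reads $\lambda\mathbb E[\Delta_1]\ge Q(\beta_0)$, where

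$$Q(\beta)=\frac{1+d(1-\beta)^c}{1-\ell\beta},\qquad d=\frac{e_cB}{1-B}.$$

The number $Q(\frac1{c+1})/\lambda$ equals the middle expression of (9) at $r=\ell/(c+1)$. It therefore suffices to show that $Q'\ge0$ on $[\frac1{c+1},\beta_0]$. This is equivalent to

$$d(1-\beta)^{c-1}\big[c-\ell-(c-1)\ell\beta\big]\le\ell.\tag{10}$$

If $\ell\ge1$, the bracket is at most $(c-\ell)(1-\beta)$. The left side of (10) is then at most $\gamma_c(c-\ell)B/(1-B)$. This is at most $\ell$, because $\ell\ge cB$.

If $\ell<1$, then $B<1/2$ and $\lambda m=\ell/(1-B)<2$. Counting only the states with $c$ or $c-1$ busy servers gives

$$\ell\ge cB+(c-1)\frac{cB}{\lambda m}\ge\frac32cB.$$

Also $e_c(1-\beta)^{c-1}\le\gamma_c(c+1)/c\le3/2$. The left side of (10) is thus at most $\frac32(c-\ell)B/(1-B)\le\ell$.

Hence $\mathbb E[\Delta_1]\ge\Psi(\gamma_cb,1/\lambda)$ in both cases.

#### 3) A two-point distribution

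Now let $r\in(0,1)$ be arbitrary and $q=1-r$. Take $P=0$ with probability $q$ and $P=L=m/r$ with probability $r$. The long jobs form a stationary loss system that is independent of the arrivals of zero length jobs. The first zero length job arrives after mean time $1/(\lambda q)$. With probability $1-B$ it is admitted and finishes at once.

If it is blocked, restart the clock. The residual times $V_1<\dots<V_c$ are uniform order statistics on $(0,L)$, so $\mathbb E[V_i]=iL/(c+1)$. Among subsequent admissions, let $G$ be the index of the first zero length job. It is geometric with mean $1/q$.

For $i\le\min(G,c)$, the $i$th admission occurs at $t_i=\max(t_{i-1},V_i)+I_i$. Here $t_0=0$, and the $I_i$ are exponential with rate $\lambda$ and independent of $G$. Thus $t_i\le V_i+I_1+\dots+I_i$.

A newly admitted job finishes at $t_G$ if $G\le c$, and at $t_1+L$ otherwise. The mean of this time is at most

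$$\frac1{\lambda q}+\frac L{c+1}\,\mathbb E\big[G\mathbf 1_{G\le c}+(c+2)\mathbf 1_{G>c}\big]=\frac1{\lambda q}+\frac L{c+1}\cdot\frac{1+r^c(1-2r)}q.$$

For $r\le1/2$ we have $r^{c-2}\le2^{2-c}$ and $r^2(1-2r)\le1/27$. So $r^c(1-2r)\le\delta_c$ for all $r$. By (1),

$$\mathbb E[\Delta_1]\le\frac{1+B}{\lambda q}+\frac{(1+\delta_c)b}{rq}.\tag{11}$$

We choose $r$ to minimize the right side, as in (6).

#### 4) The gap between the bounds

Put $K=\lambda b$ and $t=\sqrt{K/(1+K)}$. Then $\Psi(K,1)=(1+t)/(1-t)$, and the minimizer in (6) has $1/(1-r)=1+t$. Hence $\Psi(K,1+B)\le\Psi(K,1)+B(1+t)$. Since $\Psi$ is increasing and homogeneous of degree one, the ratio of the upper bound to the lower bound is at most

$$\frac{1+\delta_c}{\gamma_c}\,\big(1+B(1-t)\big).\tag{12}$$

The first factor is at most $7/6$. We claim that $B(1-t)\le2/7$, which is clear for $B\le2/7$. For larger $B$, the inequality $\ell\ge cB$ gives $K\ge\frac{2B^2}{3(1-B)}$, and so

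$$t^2\ge\frac{2B^2}{3-3B+2B^2}\ge\frac45B^2.$$

Then $B(1-t)\le B(1-\frac78B)\le\frac27$. Thus (12) is at most $\frac76\cdot\frac97=\frac32$. With (2), we have proved the following.

**Theorem 1.** *Let $c\ge2$ and $\lambda,m>0$. In the model of Section II, every $F$ with mean $m$ satisfies*

$$\mathbb E[\Delta_1]\ \ge\ \underline\Delta:=\Big(\sqrt{\frac{\gamma_cBm}{c+1}}+\sqrt{\frac{\gamma_cBm}{c+1}+\frac1\lambda}\,\Big)^2.$$

*Some two-point $F$ with mean $m$ satisfies*

$$\mathbb E[\Delta_1]\le\Psi\Big((1+\delta_c)b,\frac{1+B}\lambda\Big)\le\frac32\,\underline\Delta.$$

*For every $g$, all such designs have $\mathbb E[\Delta]\ge\underline\Delta+g(m)$, and the two-point design is within a factor $2$ of this bound.*

Let $\Delta_1^*$ be the infimum of $\mathbb E[\Delta_1]$ over all $F$ with mean $m$. When $\lambda m=\rho c$ and $c\to\infty$, it is standard that $B\to\max(0,1-1/\rho)$, and that $B\sim\sqrt{2/(\pi c)}$ for $\rho=1$ [13].

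For $\rho\le1$, we expand both bounds using $\Psi(a,v)=v+2a+2\sqrt{a(a+v)}$. For $\rho>1$, we have $K\to\rho-1$ and $t-\sqrt B\to0$, and we use $B(1-\sqrt B)\le4/27$ in (12). For fixed $c$ and $\lambda\to\infty$, we have $B\to1$. This gives three regimes.

**Corollary 1.**

1. *If $\rho=\lambda m/c\in(0,1]$ is fixed and $c\to\infty$, then $\lambda\Delta_1^*-1\sim2\sqrt{\rho B}$. At $\rho=1$, this is of order $c^{-1/4}$.*
2. *If $\rho>1$ is fixed and $c\to\infty$, then all limit points of $\lambda\Delta_1^*/(\sqrt\rho+\sqrt{\rho-1})^2$ lie in $[1,31/27]$.*
3. *If $c\ge2$ and $m$ are fixed and $\lambda\to\infty$, then all limit points of $(c+1)\Delta_1^*/(4m)$ lie in $[1-(c+1)^{-2},\,1+\delta_c]$.*

### B. Average Peak AoI and Its Tradeoff with Average AoI

In this subsection, we fix $\lambda$ and $g(m)=g_0e^{-\alpha m}$ with $g_0,\alpha>0$, and let the design depend on $c$. Call a pair $\kappa_A,\kappa_P>0$ *achievable* if some sequence of designs has

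$$\mathbb E[\Delta]-\frac1\lambda\le e^{-c\kappa_A+o(c)},\qquad\mathbb E[PAoI]-\frac1\lambda\le e^{-c\kappa_P+o(c)}.$$

Write $\kappa=\max(\kappa_A,\kappa_P)$. Let $J(\rho)=\rho-1-\ln\rho$ for $0<\rho<1$, and $J(\rho)=0$ for $\rho\ge1$.

For a typical arrival, let $\mathcal D$ be the event that it is delivered, let $p_D=\Pr[\mathcal D]$, and let $T$ be its system time. A peak is an inter-delivery time plus the system time of the previous delivered packet. Deliveries have rate $\lambda p_D$, so

$$\mathbb E[PAoI]=\frac{1/\lambda+\mathbb E[T\mathbf 1_{\mathcal D}]}{p_D}.\tag{13}$$

#### 1) Necessary condition

Let $\varepsilon=\mathbb E[\min(P,1/\lambda)]$. On $\mathcal D$ we have $T\ge P+S$, where $S$ is the time from the end of computation to the next clock tick. For a blocked job, define $S$ as if it had been admitted. Then $S$ is exponential with mean $g(m)$. Using $1/p_D\ge2-p_D$ in (13),

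$$\begin{aligned}\mathbb E[PAoI]-\frac1\lambda&\ge\frac{1-p_D}\lambda+\mathbb E[(P+S)\mathbf 1_{\mathcal D}]\\&\ge\mathbb E[\min(P+S,1/\lambda)]\ge\max\Big\{\varepsilon,\ \tfrac12\min(g(m),1/\lambda)\Big\}.\end{aligned}\tag{14}$$

For the average AoI, the identity $H(x)=x-\mathbb E[\min(P,x)]$ and the bound $e^y\ge1+y$ give

$$\mathbb E[\Theta]-\frac1\lambda\ge\int_0^\infty\lambda e^{-\lambda x}\,\mathbb E[\min(P,x)]\,dx\ge\frac\varepsilon e.$$

Also $D_\sigma(y)\le\mathbb E[\min(P,y)]\le\varepsilon(1+\lambda y)$. We integrate in (3) over the range where $\varepsilon(1+\lambda y)\le m$ and apply (2). This gives

$$\mathbb E[\Delta]-\frac1\lambda\ge g(m)+\frac\varepsilon e+\frac b{\lambda\varepsilon}\Big(1-\frac\varepsilon m\Big)^{c+1}.\tag{15}$$

These two inequalities contain the tradeoff. A small peak AoI forces $\varepsilon$ to be small, which makes the last term of (15) large.

Suppose that $(\kappa_A,\kappa_P)$ is achievable. Whichever metric has exponent $\kappa$, (14) or (15) shows that $\varepsilon$ and $g(m)$ are at most $e^{-c\kappa+o(c)}$. Hence $m\ge c\kappa/\alpha-o(c)$ and $(1-\varepsilon/m)^{c+1}\to1$.

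The probability $B$ increases with $\lambda m$ and is at least $e^{-\lambda m}(\lambda m)^c/c!$. Stirling's formula therefore gives $b\ge e^{-cJ(\lambda\kappa/\alpha)-o(c)}$. The last term of (15) now forces

$$\kappa_A+\kappa\le J(\lambda\kappa/\alpha).\tag{16}$$

#### 2) Sufficiency with Gamma distributions

Assume (16) and write $J=J(\lambda\kappa/\alpha)$. Then $J>\kappa$ and $\lambda\kappa/\alpha<1$. Let $F$ be the Gamma distribution with

$$\text{mean }m=c\kappa/\alpha,\qquad\text{shape }k=e^{-c\kappa}.$$

Then $g(m)=g_0k$ and $\mathbb E[P^2]=m^2(1+1/k)$. Call a job *short* if $P\le\theta$, where $\theta=e^{-c\kappa}$. Put $r=\bar F(\theta)$ and $q=1-r$. For large $c$,

$$r=\frac1{\Gamma(k)}\int_{k\theta/m}^\infty v^{k-1}e^{-v}dv\le2k\Big(1+\ln\frac m{k\theta}\Big)=e^{-c\kappa+o(c)}.$$

Feed the same jobs to an infinite server system. It contains every job that is in service in the actual system. In steady state it holds $N\sim\mathrm{Poisson}(\lambda m)$ jobs, whose residual times are i.i.d. with mean $\mathbb E[P^2]/(2m)$. Let $W$ be the sum of these residual times. The Chernoff bound and the identity $\mathbb E[N\mathbf 1_{N\ge c}]=\lambda m\Pr[N\ge c-1]$ give

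$$\eta:=\Pr[N\ge c-1]\le e^{-cJ+o(c)},\qquad\mathbb E[W\mathbf 1_{N\ge c}]=\tfrac12\eta\lambda\,\mathbb E[P^2].$$

Let $\xi$ be the arrival time of the first short job after $0$, so that $\mathbb E[\xi]=1/(\lambda q)$. Conditioning on $\xi$ only removes the short arrivals in $(0,\xi)$. The jobs present just before $\xi$ can therefore be embedded in a stationary infinite server state.

If the job at $\xi$ is admitted, then $\tau\le\xi+\theta$. Otherwise $N\ge c$, a server is released within time $W$, and the next arrival after that release is admitted. By (1) and (2),

$$\mathbb E[\Delta]\le\frac1{\lambda q}+\theta+2g(m)+\eta\Big(\frac{\lambda\mathbb E[P^2]}2+\frac1\lambda+m\Big)\le\frac1\lambda+e^{-c\min(\kappa,\,J-\kappa)+o(c)}.$$

By (16), this exponent is at least $\kappa_A$.

For the peak AoI, tag an arrival at time $0$. It is delivered if it is admitted, it is short, and no further job arrives before time $P+S$. Since $B\le\eta$,

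$$1-p_D\le\eta+r+\lambda(\theta+g(m)).$$

A delivered packet leaves by the second tick after its computation ends. Thus $\mathbb E[(T-P)\mathbf 1_{\mathcal D}]\le2g(m)$.

Next consider the short job at $\xi$. If it is admitted, the tagged job can be delivered only if $P\le\xi+\theta$. If it is blocked, the infinite server system holds at least $c-1$ untagged jobs just before $\xi$. The latter event is independent of the tagged $P$ and has probability at most $\eta$. Since $\xi$ is also independent of $P$,

$$\mathbb E[P\mathbf 1_{\mathcal D}]\le\theta+r\Big(\theta+\frac1{\lambda q}\Big)+m\eta.$$

All three error bounds are at most $e^{-c\kappa+o(c)}$. So (13) gives $\mathbb E[PAoI]\le1/\lambda+e^{-c\kappa+o(c)}$, and we have proved the following.

**Theorem 2.** *In the model of Section II with fixed $\lambda$ and $g(m)=g_0e^{-\alpha m}$, a pair $\kappa_A,\kappa_P>0$ is achievable if and only if*

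$$\kappa_A+\kappa\le J(\lambda\kappa/\alpha),\qquad\kappa=\max(\kappa_A,\kappa_P).$$

*Every achievable pair is attained by Gamma computation times with mean $c\kappa/\alpha$ and shape $e^{-c\kappa}$.*

The large variance is unavoidable. If $\mathbb E[P^2]\le Mm^2$, the Paley–Zygmund inequality gives

$$\varepsilon\ge\frac{\min(m/2,\,1/\lambda)}{4M}.$$

By (14) and (15), an exponent $\kappa>0$ in either metric requires $M\ge e^{c\kappa-o(c)}$. If $M$ is bounded, then $\varepsilon$ and $g(m)$ cannot both be small. Both metrics then stay bounded away from $1/\lambda$, uniformly in $c$ and $m$.

## IV. Numerical Results and Discussion

We evaluate the bounds at $\lambda=0.4$ and $m=10$, which are the arrival rate and the largest mean computation time used in [1]. For comparison, we include constant computation times. In that case, the first admission after time $0$ takes mean time $b+1/\lambda$, so (1) gives $\mathbb E[\Delta_1]=m+b+1/\lambda$.

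| $c$ | Lower bound on $\mathbb E[\Delta_1]$, all $F$ | Upper bound, two-point $F$ | Constant $P$ |
|---|---|---|---|
| 2 | 11.76 | 15.54 | 14.55 |
| 4 | 6.44 | 7.66 | 13.12 |
| 8 | 3.15 | 3.24 | 12.53 |
| 12 | 2.571 | 2.573 | 12.50 |

Extra servers do little for constant computation times. At $\rho=1$, Corollary 1 gives $\Delta_1^*\sim m/c$, so constant times lose a factor asymptotic to $c$. Raising $\lambda$ from this point to saturation multiplies the least AoI by a factor tending to $4$, even if the distribution is chosen anew.

Next take $\alpha=0.1$, again as in [1]. By Theorem 2, the best exponent for average AoI solves $2\kappa=J(4\kappa)$, which gives $\kappa\approx0.116$. Beyond this point, the optimal tradeoff curve is $\kappa_A=J(4\kappa_P)-\kappa_P$. It reaches zero at $\kappa_P\approx0.140$. A gain of about one fifth in the peak exponent therefore costs the entire average exponent.

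The results have three limitations. First, the lower bounds assume that every job finding an idle server is admitted and runs to completion. They do not cover state-dependent admission control or preemption in the computation stage. Second, Theorem 2 relies on the assumption of [1] that transmission depends on computation only through its mean; the bounds on $\Delta_1$ do not. Third, we have not found the exact optimum for fixed $c$, or the exact limiting constant for fixed $\rho>1$.

## V. Conclusions

We bounded how far parallel computation servers can improve the tandem of [1] under Poisson arrivals and Erlang loss admission. The least average AoI after computation is given, within a factor $3/2$, by a closed form in the blocking probability. With many servers, its excess follows a square root law at loads up to capacity, and its saturated value is asymptotic to $4m/(c+1)$. When the mean transmission time decays exponentially in the mean computation time, one inequality describes all achievable pairs of positive exponents for average AoI and average peak AoI.
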